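# Tight Exponential Bounds for Unboundedness in Multilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether a linear $k$-level problem is unbounded is $\Sigma^p_{k-1}$-complete, but this classification says little about running time. We determine the order of the exponent for every fixed $k\ge 3$. For optimistic problems with $m$ variables and constraints, unboundedness and the optimal value can be determined in time $2^{O(m^{k-1})}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(m^{k-1})$, even for zero-sum problems without linking constraints. The hard instances have coefficients with polynomially many bits. For mixed-binary problems with $k\ge2$ levels, the corresponding exponent is $\Theta(m^k)$. Linear trilevel and mixed-binary bilevel problems therefore have exponent $\Theta(m^2)$, whereas a purely binary problem has exponent at most $m$ for any number of levels. Without any complexity assumption, we also prove that exact mixed-integer convex formulations of the linear $k$-level feasible set need $\Theta(m^{k-1})$ integer variables in the worst case, and we determine the worst-case length of the numbers in a certificate of unboundedness.

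**Keywords:** Computational Complexity, Unbounded, Multilevel Optimization, Exponential Time Hypothesis

## 1 Introduction

In a multilevel problem, several players decide in turn, and each anticipates the optimal reaction of those who follow. We number the levels from the bottom, so that level $k$ is the leader. Level $j$ controls a real vector $x^j$, and has a linear objective $f_j$ and a rational polyhedron $C^j$. We write $x=(x^1,\dots,x^k)$ and $x^{>j}=(x^{j+1},\dots,x^k)$. Starting from the whole space $S_0$, the feasible set, value function and optimal set of level $j$ are

$$
\begin{aligned}
F_j&=C^j\cap S_{j-1},\\
\varphi_j(x^{>j})&=\inf\{f_j^\top \tilde x:\ \tilde x\in F_j,\ \tilde x^{>j}=x^{>j}\},\\
S_j&=\{x\in F_j:\ f_j^\top x\le \varphi_j(x^{>j})\}.
\end{aligned}
$$

The optimistic linear $k$-level problem is

$$\inf\{f_k^\top x:\ x\in F_k\}, \tag{KLP}$$

and $F_k$ is its inducible region. A constraint of level $j$ is *linking* if it involves a variable of a lower level.

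We call (KLP) a *min-max problem* if it has no linking constraints and all levels share one affine objective, the payoff. Levels $k,k-2,\dots$ maximize the payoff and the others minimize it. All optimal reactions then give the same payoff, so the optimistic and pessimistic formulations agree.

### 1.1 Motivation

Jeroslow [1] proved that the decision version of (KLP) is $\Sigma^p_{k-1}$-hard. Rodrigues, Carvalho, Anjos and Sugishita [2] proved the same for unboundedness, and obtained $\Sigma^p_k$-hardness in the mixed-integer case. Sugishita and Carvalho [3] then showed that both linear problems are $\Sigma^p_{k-1}$-complete, by writing $F_k$ as a finite union of sets defined by weak and strict inequalities.

For two levels, these results come with algorithms. Rodrigues et al. [2] find a certificate of unboundedness, consisting of a feasible point and an improving feasible direction, either from a linear problem with complementarity constraints (LPCC) or by enumerating dual vertices. With $m$ lower-level constraints, there are at most $2^m$ cases to examine. Buchheim and Duer [4] use such an enumeration to prove fixed-parameter tractability in $m$, and Buchheim [5] gives a polynomial-size mixed-integer reformulation.

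It is natural to ask whether methods of this kind extend to more levels. The polynomial hierarchy does not answer this question. A purely binary $k$-level problem is $\Sigma^p_k$-hard, yet backward induction over its $2^m$ points solves it. The reductions in [1–3] spend at least one continuous variable on each Boolean variable, so they are compatible with a $2^{O(m)}$ algorithm for every $k$.

### 1.2 Contributions

We show that the sizes of the levels multiply in the exponent. Fix $k\geq3$. Let $m$ count the variables and constraints below the leader, and let $n_j$ count the variables of level $j$. We solve (KLP) in time $2^{O(m\,n_3\cdots n_k)}$ up to a polynomial factor.

Our main result is a matching lower bound under the Exponential Time Hypothesis (ETH), whenever the $n_j\le m$ are fixed rational powers of $m$. In particular, ETH excludes a $2^{O(m)}$ algorithm already for three levels. Measured by the number of variables and constraints, continuous multilevel problems are thus harder than binary ones, although they lie one step lower in the polynomial hierarchy.

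Several of our tools have a history.

- Products of block sizes appear in the exponent of quantifier elimination over the reals [6]. Our upper bound combines this principle with the value-function description of [3].
- A single continuous leader variable already suffices for NP-hardness [7].
- Reusing one subformula under a quantifier goes back to Fischer and Rabin [8]. Fürer [9] studied bounded alternation in Presburger arithmetic, and Brown and Davenport [10] applied the device to the tent map.
- Splitting a deterministic computation into blocks, at the price of one alternation per split, is a technique from time-space lower bounds [11].

We realize this last technique exactly within a linear min-max problem, and combine it with a way to store and read an arbitrary graph without losing any factor in the exponent.

Section 2 proves the upper and lower bounds, and Section 3 treats mixed-binary problems. Section 4 gives unconditional bounds for reformulations and certificates. Section 5 concludes.

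## 2 Running Time of Checking Unboundedness

We state the problem and its parameters in Section 2.1. Section 2.2 gives the algorithm, and Section 2.3 the lower bound.

### 2.1 Decision Problem

**Unbounded-KLP:**
INSTANCE: Rational vectors $f_1,\dots,f_k$ and rational inequality systems for $C^1,\dots,C^k$.
QUESTION: Is the value of (KLP) equal to $-\infty$?

Throughout, $k$ is fixed, and all implicit constants and polynomials may depend on it. We assume $k\ge3$ except in Section 3. The input length is $L$, and $\|\cdot\|$ is the maximum norm.

Let $m\geq2$ bound the total number of variables and constraints of levels $1,\dots,k-1$. For $3\le j<k$, let $n_j\ge1$ be the number of variables of level $j$. Let $n_k\ge 1$ be the number of leader variables, or $m$ if that is smaller. Set

$$N_1=1,\qquad N_2=m,\qquad N_j=m\,n_3\cdots n_j,\qquad W=N_k\le m^{k-1}.$$

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. We use its standard consequence that 3-colourability of graphs with at most $s$ vertices and $s$ edges cannot be decided in time $2^{o(s)}$ [12].

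### 2.2 Upper Bound

A *generalized polyhedron* is the solution set of finitely many weak and strict linear inequalities. Let $\mathcal H$ be a finite family of affine functions on $\mathbb R^d$. A *cell* of $\mathcal H$ is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every member. A union of cells is called *$\mathcal H$-constructible*.

There are at most $\min\{3^{|\mathcal H|},(2|\mathcal H|+1)^d\}$ cells. They can be listed, with a rational point in each, in time polynomial in this bound and the encoding length. To do so, insert the functions one at a time and solve linear programs.

**Lemma 1** *Let $\mathcal H$ be a family of affine functions of $(p,z)$, where $z\in\mathbb R^b$ and $b\geq1$, with integer coefficients of at most $\beta$ bits. There is a family $\mathcal H'$ of at most $\min\{2^{|\mathcal H|},(|\mathcal H|+1)^{b+1}\}$ affine functions of $p$ such that the projection onto $p$ of any $\mathcal H$-constructible set is $\mathcal H'$-constructible. Its coefficients are integers of $O(b(\beta+\log b))$ bits.*

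*Proof* Consider each minimal subset of $\mathcal H$ whose $z$-parts are linearly dependent. It has at most $b+1$ members and, up to scaling, exactly one nontrivial linear combination that is free of $z$. Put this combination in $\mathcal H'$. By Cramer's rule, its coefficients can be taken to be determinants of order at most $b+1$. This gives both size bounds.

Write a cell of $\mathcal H$ as a system of inequalities $g_i\ge0$ or $g_i>0$, with $g_i\in\pm\mathcal H$. By Motzkin's transposition theorem [13], the system has no solution $z$ at $p$ if and only if some $\mu\ge0$ has the following two properties:

- The function $\sum_i\mu_ig_i$ is free of $z$.
- Its value at $p$ is negative, or it is zero and $\mu_i>0$ for some strict inequality.

The vectors with the first property form a pointed cone. If one of them has the second property, then so does an extreme ray in its decomposition. The support of an extreme ray is minimally dependent, so the corresponding function is zero or a multiple of a member of $\mathcal H'$. Solvability therefore depends only on the cell of $\mathcal H'$ containing $p$. □

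The projection is also computable. We list the cells of $\mathcal H'$ and use linear programming to test whether the sample point of each lifts to one of the given cells of $\mathcal H$.

**Theorem 2** *In time $2^{O(W)}\mathrm{poly}(L)$, one can write $F_k$ as a union of $2^{O(W)}$ generalized polyhedra. Within this time one can compute the value of (KLP), decide UNBOUNDED-KLP, and return a certificate of unboundedness for every YES instance.*

*Proof* Scale the constraints and objectives to have integer coefficients of absolute value at most $2^\sigma$, with $\sigma\ge\log_2m$. For $j<k$, the terms of $f_j$ in $x^{>j}$ do not affect $S_j$, so we delete them. The lower levels then depend on the leader through at most $m$ linear forms. If the leader has more than $m$ variables, we use these forms in place of $x^k$ and substitute back at the end.

For $2\le j\le i\le k-1$, define

$$
\begin{aligned}
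Q_j^i&=\{(x^{>j},f_j^\top x,\dots,f_i^\top x):\ x\in S_{j-1}\cap C^j\cap\dots\cap C^i\},\\
G_j&=\{(x^{>j},t):\ t\le\varphi_j(x^{>j})\}.
\end{aligned}
$$

Call the last coordinates of $Q_j^i$ by the names $t_j,\dots,t_i$. We claim that $Q_j^i$ and $G_j$ are constructible from $2^{O(N_j)}$ functions with coefficients of $O(\sigma N_j)$ bits.

We begin with $Q_2^i$. A point $x\in C^1$ lies in $S_1$ exactly when its tight constraints support a feasible solution of the dual of level 1. The dual feasible set does not depend on $x$. Hence

$$\{(x,t):\ x\in S_1\cap C^2\cap\dots\cap C^i,\ \ t_l=f_l^\top x\ \ (2\le l\le i)\}$$

is constructible from at most $m+k$ functions. Projecting out $x^1$ and $x^2$ by Lemma 1 describes $Q_2^i$ with at most $2^{m+k}$ functions, whose coefficients have $O(\sigma m)$ bits.

Suppose the claim holds for the sets $Q_j^i$. The complement of $G_j$ is

$$\{(x^{>j},t):\ \exists\, t'<t \text{ with } (x^{>j},t')\in Q_j^j\}.$$

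This projection removes one variable, so the claim holds for $G_j$. For $i>j$, we obtain $Q_{j+1}^i$ from $Q_j^i$ by imposing $(x^{>j},t_j)\in G_j$ and projecting out $t_j$ and $x^{j+1}$. By Lemma 1, this multiplies both the logarithm of the number of functions and their bit length by $O(n_{j+1})$. The claim follows by induction.

The sets at stage $j$ lie in dimension $O(n_{j+1}+\dots+n_k)$, and $N_j(n_{j+1}+\dots+n_k)=O(W)$. Thus all cell lists have length $2^{O(W)}$ and can be computed in the stated time. Finally,

$$F_k=S_1\cap C^2\cap\dots\cap C^k\cap\bigcap_{j=2}^{k-1}\{x:\ (x^{>j},f_j^\top x)\in G_j\}.$$

Choosing one cell of $S_1$ and one cell of each $G_j$ gives the required decomposition.

Let $P$ be a nonempty member of the decomposition. Its closure is obtained by relaxing the strict inequalities, so a linear program gives the infimum of $f_k^\top x$ on $P$. If the infimum is $-\infty$, the closure has a recession direction $\Delta x$ with $f_k^\top\Delta x<0$. For any $x\in P$, the half-line from $x$ along $\Delta x$ stays in $P$. The pair $(x,\Delta x)$ is then a certificate. □

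### 2.3 Lower Bound

In this section $m\ge n_3,\dots,n_k\ge1$ are given integers, and $N_j$ and $W$ are defined by the formulas above. We abbreviate $N=N_{k-1}$, so that $W=Nn_k$. An instance has *profile* $(m;n_3,\dots,n_k)$ if it has $O(m)$ variables and constraints in total, and $O(n_j)$ variables at each level $j\ge3$.

We first show that such an instance can iterate a piecewise linear map $N$ times. The leader will then store $\Theta(N)$ colours in each of its $n_k$ variables, and the lower levels will read them.

#### 2.3.1 Evaluating a Circuit with Two Levels

A *circuit* with $s$ gates and input $y$ is a sequence $\gamma_i=\max\{a_i,b_i\}$, $i=1,\dots,s$, where $a_i$ and $b_i$ are rational affine functions of $y,\gamma_1,\dots,\gamma_{i-1}$. Its outputs are rational affine functions of $y$ and $\gamma$. A minimum of two terms or an absolute value costs one gate. Affine combinations cost none, however many terms they have.

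If $A\ge1$ bounds the $\ell_1$-norms of all coefficient vectors, the circuit is $A^{s+1}$-Lipschitz. In particular, it has a Lipschitz constant of polynomial bit length.

**Lemma 3** *Let $\Pi$ be a real-valued circuit with $s$ gates on a rational box. In polynomial time, one can write $\Pi(y)$ as the value of a linear max-min problem with parameter $y$. This problem has $O(s)$ bounded variables, $O(s)$ constraints and no linking constraints, and its optima are attained. The same holds with min-max in place of max-min.*

*Proof* Let $o$ be the affine output function, and let $U$ bound the absolute values of all gates on the box. Let $U'$ bound all $|a_i(y,v)|$ and $|b_i(y,v)|$ for $y$ in the box and $\|v\|\le U$. Consider

$$
\begin{aligned}
&\max_{v}\ \min_{w}\ \ o(y,v)-A^{s+1}\sum_{i=1}^s(v_i-w_i),\\
&\text{with upper-level constraints } v_i\ge a_i(y,v),\ \ v_i\ge b_i(y,v),\ \ |v_i|\le U,\\
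&\text{and lower-level constraints } w_i\ge a_i(y,v),\ \ w_i\ge b_i(y,v),\ \ |w_i|\le U'.
\end{aligned}
$$

The lower level chooses $w_i=\max\{a_i(y,v),b_i(y,v)\}$, so $\delta_i=v_i-w_i\ge0$. Moreover,

$$|v_i-\gamma_i|\le\delta_i+A\max_{l<i}|v_l-\gamma_l|,$$

where the empty maximum is zero. By induction, $\|v-\gamma\|\le A^s\sum_i\delta_i$. Hence $o(y,v)\le\Pi(y)+A^{s+1}\sum_i\delta_i$, and the value is at most $\Pi(y)$. The choice $v=\gamma$ attains this value. For the min-max form, apply the construction to $-\Pi$ and change the sign. □

#### 2.3.2 Iterating a Map with Several Levels

The idea is easiest to see with four levels. Level 2 has enough variables to write down $m$ iterations of a map. Level 3 writes down $n_3$ checkpoints that are supposed to be $m$ iterations apart. Level 2 is rewarded for recomputing one segment and exposing an error, so level 3 does best by being accurate over all $mn_3$ iterations. Each additional level repeats this arrangement.

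**Theorem 4** *Fix a constant $c$ and let $d,d'\le c$. Suppose we are given a box $Z\subseteq[0,2^m]^{d'}$ with integer corners, a circuit $\Psi:[0,1]^d\to[0,1]^d$ with at most $c$ gates, and circuits*

$$u:[0,1]^{n_k}\times Z\to[0,1]^d,\qquad g:[0,1]^{n_k}\times Z\times[0,1]^d\to\mathbb R$$

*with at most $cm$ gates. In time polynomial in $m$ and the length of these circuits, one can construct a $k$-level min-max problem with bounded variables and profile $(m;n_3,\dots,n_k)$, in which the leader chooses $x\in[0,1]^{n_k}$. Every such $x$ admits an optimal reaction, and the resulting payoff is*

$$V(x)=\min_{z\in Z\cap\mathbb Z^{d'}} g\big(x,z,\Psi^{N}(u(x,z))\big),$$

*where $\Psi^N$ is the $N$-th iterate of $\Psi$.*

*Proof* In this proof we write $n_2=m$, so that $N_j=n_jN_{j-1}$ for all $j\ge2$. Let the integer $\Lambda\ge2$ be a Lipschitz constant of $\Psi$, $u$ and $g$ of polynomial bit length. Put $K=m\Lambda^{N+2}$, which also has polynomial bit length.

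A *path* is a sequence $p=(p_0,\dots,p_n)$ of points of $[0,1]^d$. Define its error at scale $j$ as

$$E_j(p)=\max_{1\le t\le n}\|p_t-\Psi^{N_j}(p_{t-1})\|.$$

Let $2\le j\le k-1$, and let $q=(q_0,\dots,q_{n_j})$ be a path. Consecutive members of the sequence $\Psi^{(n_j-t)N_{j-1}}(q_t)$, $t=0,\dots,n_j$, differ by at most $\Lambda^NE_{j-1}(q)$. Therefore, for every $y\in[0,1]^d$,

$$\|q_{n_j}-\Psi^{N_j}(y)\|\le\Lambda^N\|q_0-y\|+m\Lambda^NE_{j-1}(q). \tag{1}$$

*Step 1: level $k-1$.* The function $h(x,z)=g(x,z,\Psi^N(u(x,z)))$ is $\Lambda^{N+2}$-Lipschitz in $z$, and rounding a point of $Z$ keeps it in $Z$. Thus

$$V(x)=\min_{z\in Z}\big[h(x,z)+K\operatorname{dist}(z,\mathbb Z^{d'})\big].$$

Consider paths $p=(p_0,\dots,p_{n_{k-1}})$ in which $p_0$ stands for $u(x,z)$. By (1), we have $g(x,z,p_{n_{k-1}})+KE_{k-2}(p)\ge h(x,z)$. Equality holds for the path with zero error. Hence

$$V(x)=\min_{z,p}\big[\bar g+KE_{k-2}(p)\big],\qquad \bar g=g(x,z,p_{n_{k-1}})+K\operatorname{dist}(z,\mathbb Z^{d'}). \tag{2}$$

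*Step 2: the intermediate levels.* Let $2\le j\le k-2$. For a path $p$ and a path $q=(q_0,\dots,q_{n_j})$, set

$$D(p,q)=\max_t\big(\|p_t-q_{n_j}\|-K\|p_{t-1}-q_0\|\big).$$

We claim that

$$E_j(p)=\max_q\big[D(p,q)-KE_{j-1}(q)\big]. \tag{3}$$

For every $q$ and $t$, inequality (1) with $y=p_{t-1}$ gives

$$\|p_t-q_{n_j}\|\le E_j(p)+K\|p_{t-1}-q_0\|+KE_{j-1}(q).$$

So the right-hand side of (3) is at most $E_j(p)$. For the reverse inequality, take an index $t$ attaining $E_j(p)$ and put $q_l=\Psi^{lN_{j-1}}(p_{t-1})$. Then $E_{j-1}(q)=0$ and $D(p,q)\ge E_j(p)$, which proves (3).

Now substitute (3) into (2) for $j=k-2,\dots,2$. Write $p^{k-1}$ for the path in (2), and $p^j$ for the path introduced by (3). The coefficient of the remaining error term changes sign at each substitution, so the operators alternate:

$$V(x)=\min_{z,\,p^{k-1}}\ \max_{p^{k-2}}\ \min_{p^{k-3}}\cdots\ \Pi. \tag{4}$$

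The last operator is over $p^2$, and

$$\Pi=\bar g-\sum_{j=2}^{k-2}(-K)^{k-1-j}D(p^{j+1},p^j)-(-K)^{k-2}E_1(p^2).$$

For $k=3$, the sum is empty and (4) is just (2).

*Step 3: the two lowest levels.* We check that $\Pi$ has $O(m)$ gates. This holds for $u$, for $g$ and for each term $D$. The term $E_1(p^2)$ contains $m$ copies of $\Psi$ and $O(m)$ other gates. For the distance term, consider the tent map

$$T(\xi)=\min\{2\xi,\,2-2\xi\},\qquad \xi\in[0,1].$$

By induction, $T^r(\xi)=\operatorname{dist}(2^r\xi,2\mathbb Z)$. Hence $\operatorname{dist}(z_i,\mathbb Z)=\frac12T^{m+1}(2^{-m}z_i)$, which takes $m+1$ gates.

Apply Lemma 3 to $\Pi$, in the form whose outer operator agrees with the operator on $p^2$. Assign $z$ to level $k-1$, each $p^j$ to level $j$, the vector $v$ to level 2, and $w$ to level 1. This is a min-max problem with the required profile. All optima in (4) are attained, because $\Pi$ is continuous and the boxes are compact. By induction from the bottom, each level has an optimal reaction whose payoff is the corresponding partial value of (4). □

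#### 2.3.3 Reduction from 3-Colouring

The tent map allows one number to hold a whole list.

**Lemma 5** *Given an integer $\ell\ge1$ and rationals $w_0,\dots,w_{I-1}\in[0,1]$, one can compute a rational $\theta\in[0,1]$ with $|T^{\ell i}(\theta)-w_i|\le2^{-\ell}$ for all $i$. The time is polynomial in $\ell$ and the length of the list.*

*Proof* The map $T^\ell$ sends each interval $[a2^{-\ell},(a+1)2^{-\ell}]$, $a=0,\dots,2^\ell-1$, affinely onto $[0,1]$. Set $\theta_I=0$. For $i=I-1,\dots,0$, let $\theta_i$ be the preimage of $\theta_{i+1}$ in such an interval containing $w_i$. Take $\theta=\theta_0$. □

**Theorem 6** *Let $m$ be sufficiently large in terms of $k$. Let $\Gamma$ be a graph with at most $W/8$ vertices and between $1$ and $W/8$ edges. In time polynomial in $m$, one can construct a $k$-level min-max problem with bounded variables and profile $(m;n_3,\dots,n_k)$. Its value is at least $3/8$ if $\Gamma$ is 3-colourable, and at most $1/3$ otherwise.*

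*Proof* Name the vertices by distinct pairs $(r,a)$ with $1\le r\le n_k$ and $0\le a<\lfloor N/4\rfloor$. A leader decision $x$ gives the vertex $(r,a)$ the value $\chi_x(r,a)=T^{4a}(x_r)$. We use Theorem 4 to obtain the payoff

$$V(x)=\min_{\{v,v'\}\text{ edge of }\Gamma}|\chi_x(v)-\chi_x(v')|. \tag{5}$$

*Storing the graph.* Let $R=N+1$. Orient each edge, and give the edge from $(r,a)$ to $(r',a')$ the code

$$e=r+Ra+R^2r'+R^3a'<R^4.$$

All four digits are smaller than $R$, so the code determines them. Put $\ell=\lceil4\log_2R\rceil+2$ and $I=\lfloor N/\ell\rfloor$. For large $m$ we have $\ell\le m\le N$, and therefore $m^2I\ge mN/2\ge W/2$.

We can thus fill an $m\times m\times I$ table $(e_{\alpha\beta i})$ with edge codes so that every edge occurs. Lemma 5 gives constants $\Theta_{\alpha\beta}\in[0,1]$ such that

$$|R^4\,T^{\ell i}(\Theta_{\alpha\beta})-e_{\alpha\beta i}|\le\tfrac14\qquad(0\le i<I). \tag{6}$$

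*Reading a stored value.* Define a map of $[0,1]^2$ to itself by

$$\Psi_0(\xi,s)=\Big(\max\big\{\xi-Ns,\ \min\{T(\xi),\,\xi+Ns\}\big\},\ \max\{s-\tfrac1N,\,0\}\Big).$$

Its first coordinate always lies between $\xi$ and $T(\xi)$. It equals $T(\xi)$ when $s\ge1/N$, and $\xi$ when $s=0$. Hence

$$\Psi_0^N(\xi,t/N)=(T^t(\xi),0)\qquad\text{for } t=0,1,\dots,N.$$

Let $\Psi$ act on $[0,1]^6$ as three copies of $\Psi_0$.

*Selecting a number.* For $y\in[0,1]^n$ and $r\in[1,n]$, let

$$\operatorname{sel}(y,r)=\max\Big\{0,\ \max_{1\le l\le n}(y_l-|r-l|)\Big\}.$$

This function takes $O(n)$ gates, has values in $[0,1]$, and equals $y_r$ for integer $r$. For $\beta\in[1,m]$, define $\eta(\beta)\in[0,1]^m$ by

$$\eta_l(\beta)=\sum_{b=1}^m\Theta_{lb}\max\{0,\,1-|\beta-b|\}.$$

All coordinates share the same $m$ hat functions, so $\eta$ takes only $O(m)$ gates. For integers $\alpha$ and $\beta$, we have $\operatorname{sel}(\eta(\beta),\alpha)=\Theta_{\alpha\beta}$.

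*The payoff.* Let $z=(\alpha,\beta,i,r,a,r',a')$ range over the box $Z$ given by the index ranges above. For large $m$, this box lies in $[0,2^m]^7$. Write $e(z)=r+Ra+R^2r'+R^3a'$, and define

$$
\begin{aligned}
u(x,z)&=\Big(\operatorname{sel}(\eta(\beta),\alpha),\ \tfrac{\ell i}{N},\ \operatorname{sel}(x,r),\ \tfrac{4a}{N},\ \operatorname{sel}(x,r'),\ \tfrac{4a'}{N}\Big),\\
g(x,z,y)&=|y_3-y_5|+4\max\big\{0,\ |R^4y_1-e(z)|-\tfrac14\big\}.
\end{aligned}
$$

Let $z$ be integer and $y=\Psi^N(u(x,z))$. Then $y_1=T^{\ell i}(\Theta_{\alpha\beta})$, $y_3=T^{4a}(x_r)$ and $y_5=T^{4a'}(x_{r'})$.

If $e(z)=e_{\alpha\beta i}$, the second term of $g$ vanishes by (6). In this case $g$ is the term of (5) for the stored edge, which is at most 1. Otherwise, $|R^4y_1-e(z)|\ge3/4$ and $g\ge2$. Since every edge is stored, Theorem 4 yields the payoff (5).

*Colourable graphs.* Suppose $\Gamma$ has a proper colouring with colours $0,\frac12,1$. By Lemma 5, applied with 4 bits per entry, there is an $x$ such that each $\chi_x(v)$ is within $1/16$ of the colour of $v$. Then $V(x)\ge\frac12-\frac18=\frac38$.

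*Non-colourable graphs.* Suppose $V(x)>1/3$ for some $x$. Colour each vertex $v$ according to which of $[0,\frac13]$, $(\frac13,\frac23]$ and $(\frac23,1]$ contains $\chi_x(v)$. By (5), this colouring is proper. So if $\Gamma$ is not 3-colourable, the value is at most $1/3$. □

To pass from values to unboundedness, we *homogenize* as in [2, 3]. We give the leader a new variable $\tau\ge1$, and multiply every constant term in the constraints and objectives by $\tau$. For fixed $\tau$, induction on $j$ shows that the sets $F_j$ and $S_j$ are scaled by $\tau$.

**Theorem 7** *Fix $k\ge3$ and rationals $\alpha_3,\dots,\alpha_k\in[0,1]$, and put $\alpha=1+\alpha_3+\dots+\alpha_k$. Consider the instances with at most $m$ variables and constraints in total and at most $c_km^{\alpha_j}$ variables at each level $j\ge3$, where $c_k$ is a sufficiently large constant. On these instances, UNBOUNDED-KLP can be solved in time $2^{O(m^\alpha)}\mathrm{poly}(L)$. Under ETH, it cannot be solved in time $2^{o(m^\alpha)}\mathrm{poly}(L)$, even for min-max problems. In particular, with no restriction on the individual levels, the optimal exponent under ETH is $\Theta(m^{k-1})$.*

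*Proof* The upper bound is Theorem 2. For the lower bound, take a graph with at most $s$ vertices and between 1 and $s$ edges. Choose the least sufficiently large $m$ with $m^\alpha\ge8s$, and set $n_j=\lceil m^{\alpha_j}\rceil$.

Homogenize the problem of Theorem 6, and subtract $\tau/3$ from its payoff. The result is a min-max problem with the same profile, in which the leader's best payoff is

$$\sup_{\tau\ge1}\ \tau\Big(\max_xV(x)-\tfrac13\Big).$$

This problem is unbounded if and only if the graph is 3-colourable. It has $O(m)$ variables and constraints, its length is polynomial in $m$, and $m^\alpha=O(s)$. An algorithm with the excluded running time would therefore decide 3-colourability in time $2^{o(s)}$. □

Omitting the homogenization gives the same lower bound for computing the value of a min-max problem with bounded variables.

## 3 Mixed-binary Multilevel Optimization

We now allow any level to restrict some of its variables to $\{0,1\}$. The following reduction uses the gadget of Audet et al. [14], with the linking constraints placed as in [2].

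**Lemma 8** *A mixed-binary $k$-level problem with $m$ variables and constraints can be rewritten as a linear $(k+1)$-level problem with $O(m)$ variables and constraints. The new inducible region projects onto the original one.*

*Proof* Add a new lowest level with one variable $w_b$ for each binary variable $b$. This level maximizes $\sum_bw_b$ subject to $w_b\le b$ and $w_b\le1-b$, so its unique reaction is $w_b=\min\{b,1-b\}$. At the level that controls $b$, replace $b\in\{0,1\}$ by $0\le b\le1$ and $w_b=0$. By induction from the bottom, each original level has the same feasible and optimal choices as before. □

**Theorem 9** *Fix $k\ge2$. Unboundedness of an optimistic mixed-binary $k$-level problem with $m$ variables and constraints can be decided in time $2^{O(m^k)}\mathrm{poly}(L)$. Under ETH, it cannot be decided in time $2^{o(m^k)}\mathrm{poly}(L)$. This holds even if only the lowest level has binary variables and there is a single linking constraint.*

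*Proof* The upper bound follows from Lemma 8 and Theorem 2.

For the lower bound, perform the construction of Theorem 6 with $k+1$ levels and all $n_j=m$, but stop at (4). Instead of applying Lemma 3, let the player who chooses $p^2$ evaluate each gate through

$$a_i\le v_i\le a_i+M\beta_i,\qquad b_i\le v_i\le b_i+M(1-\beta_i),\qquad \beta_i\in\{0,1\}.$$

Here $M$ bounds $|a_i-b_i|$ at the true gate values over the input box. By induction on $i$, these constraints are feasible and force $v=\gamma$. We obtain a mixed-binary $k$-level problem of size $O(m)$ with payoff (5), for graphs with up to $m^k/8$ vertices and edges.

Finally, let the leader require a payoff of at least $3/8$ and maximize a new free variable. This problem is unbounded if the graph is 3-colourable, and infeasible otherwise. We conclude as in Theorem 7. □

For $k=2$, the exponent is $\Theta(m^2)$. If the leader's variables are all binary, enumerating the binary variables of both levels gives an exponent $O(m)$. The quadratic exponent is thus caused by the continuous leader variables.

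## 4 Consequences for Algorithmic Approaches

The results of this section do not depend on ETH. They concern single-level reformulations and certificates of unboundedness, the two main tools of [2] in the bilevel case.

### 4.1 Single-level Reformulations

A *mixed-integer convex formulation* of a set $F$ with $t$ integer variables expresses $F$ as a projection of $P\cap(\mathbb R^a\times\mathbb Z^t)$, for some convex set $P$. We place no restriction on $a$ or on the description of $P$, and $P$ need not be closed.

**Theorem 10** *Fix $k\ge3$. The inducible region of every linear $k$-level problem has a mixed-integer convex formulation with $O(W)$ integer variables. Conversely, for all $m\ge n_3,\dots,n_k\ge1$, there is a min-max problem with bounded variables and profile $(m;n_3,\dots,n_k)$ with the following properties, where $W=m\,n_3\cdots n_k$:*

*(i) its inducible region is not a union of fewer than $2^W$ convex sets;*

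*(ii) every mixed-integer convex formulation of that region has at least $W$ integer variables.*

*Proof* For the first statement, append distinct binary vectors of length $O(W)$ to the sets of Theorem 2, and take the convex hull. Binary vectors are extreme points of the cube, so requiring these coordinates to be integer recovers exactly the original sets.

For the converse, let $\Psi(\xi)=\min\{3\xi,\,3-3\xi,\,1\}$. Apply Theorem 4 with $Z=[1,n_k]$, $u=\operatorname{sel}(x,z)$ and $g=-|y-\frac12|$. The payoff is

$$V(x)=-\max_r\big|\Psi^N(x_r)-\tfrac12\big|.$$

A point $y\in(0,1)$ has exactly two preimages under $\Psi$, namely $y/3$ and $1-y/3$. By induction, the solutions of $\Psi^N(\xi)=\frac12$ form the set

$$X=\Big\{\tfrac12\,3^{-N}+\sum_{i=1}^N2d_i3^{-i}:\ d\in\{0,1\}^N\Big\}.$$

The midpoint of two distinct members has a ternary digit 1 among its first $N$ digits, so it is not in $X$. Thus $V$ vanishes at exactly $2^{Nn_k}=2^W$ leader decisions, and is negative at the midpoint of any two of them.

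Extend each of these decisions to a point of $F_k$. The midpoint of two such points has payoff zero, because the payoff is affine. But $V$ is negative at its leader component, so the midpoint is not in $F_k$. This proves (i).

For (ii), we use the parity argument of Lubin, Vielma and Zadik [15]. With $t<W$ integer variables, two of the $2^W$ points would have lifts whose integer parts agree modulo 2. The midpoint of these lifts would be feasible for the formulation, a contradiction. □

An LPCC with $t$ complementarity pairs describes a union of at most $2^t$ polyhedra. Two levels need at most $m$ pairs. By Theorem 10, an exact LPCC description of a trilevel inducible region may need $\Omega(m^2)$ pairs, however many continuous variables it uses.

### 4.2 Certificates of Unboundedness

Feasible points of polynomial length are known to exist for fixed $k$ [3]. For certificates of unboundedness, we determine the order of growth exactly.

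**Theorem 11** *Fix $k\ge3$, let $m\geq2$, and let $\sigma\ge\log_2m$ be an integer. Consider linear $k$-level problems with $O(m)$ variables and constraints in total, and integer data of absolute value at most $2^\sigma$. Every unbounded problem of this kind has a certificate whose entries have $O(\sigma m^{k-1})$ bits each. For some unbounded problem of this kind, with linking constraints, every direction of unboundedness has two entries in the ratio $2^{\sigma m^{k-1}}$.*

*Proof* The inequalities constructed in Theorem 2 have coefficients of $O(\sigma m^{k-2})$ bits. A point of a generalized polyhedron is found by maximizing a common slack, at most 1, in its strict inequalities. A direction is found by adding $f_k^\top\Delta x\le-1$ to its recession system. Both are linear programs in $O(m)$ variables, so Cramer's rule gives the upper bound.

For the lower bound, let $\Psi(\xi)=2^{-\sigma}\xi$ and $N_j=m^{j-1}$, and define $E_j$ as in Theorem 4. We replace the penalties of that proof by constraints, which keeps the coefficients small.

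Each level $j=2,\dots,k$ chooses a path $p^j\in[0,1]^{m+1}$. Each level $j=2,\dots,k-1$ also chooses $s_j\in[-1,1]$ and binary variables $b^\pm_{j1},\dots,b^\pm_{jm}$ with total sum 1. It maximizes $s_j$ subject to

$$
\begin{aligned}
|p^j_0-p^{j+1}_{t-1}|&\le1-b^+_{jt}-b^-_{jt} &&(t=1,\dots,m),\\
s_j&\le\pm(p^{j+1}_t-p^j_m)+2(1-b^\pm_{jt}) &&(t=1,\dots,m).
\end{aligned}
$$

In addition, level 2 imposes $2^\sigma p^2_t=p^2_{t-1}$ for all $t$, and each level $j\ge3$ imposes $s_{j-1}=0$.

We claim that the additional constraints of level $j$ amount to $E_{j-1}(p^j)=0$. This is clear for $j=2$. If it holds at a level $j<k$, then $p^j_m=\Psi^{N_j}(p^j_0)$. The binary variables select an index $t$ and a sign, and force $p^j_0=p^{j+1}_{t-1}$. The optimal value of $s_j$ is therefore attained and equals $E_j(p^{j+1})$. This proves the claim for level $j+1$.

Let the leader also impose $p^k_0=1$. The problem is feasible, and every feasible point has $p^k_m=2^{-\sigma m^{k-1}}$. Add level 1 by Lemma 8, homogenize, and let the leader maximize $\tau$. The resulting linear $k$-level problem is unbounded, and $\tau=2^{\sigma m^{k-1}}p^k_m$ holds throughout its inducible region. Every direction of unboundedness satisfies the same equation with $\Delta\tau>0$. □

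## 5 Conclusion

Table 1 collects our worst-case bounds. Each additional level is known to move the unboundedness problem one step up the polynomial hierarchy. We have shown that, under ETH, it also multiplies the exponent of the running time by the size of the problem.

**Table 1** Worst-case bounds for optimistic problems with $m$ variables and constraints and fixed $k$. Running times omit polynomial factors, and their lower bounds assume ETH. Certificates refer to integer data bounded by $2^\sigma\ge m$.

| Problem | Time to decide unboundedness | Integer variables in a formulation | Bits per certificate entry |
|---|---|---|---|
| Linear, $k\ge3$ | $2^{\Theta(m^{k-1})}$ | $\Theta(m^{k-1})$ | $\Theta(\sigma m^{k-1})$ |
| Mixed-binary, $k\ge2$ | $2^{\Theta(m^{k})}$ | not studied | not studied |

The instances behind our running-time lower bounds have dense constraints and coefficients with polynomially many bits. It remains open whether sparse problems, or problems with small coefficients, admit faster algorithms. The constants in the exponents are also undetermined, as is the matching upper bound for general pessimistic multilevel problems.

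## References

[1] Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Mathematical Programming **32**(2), 146–164 (1985)

[2] Rodrigues, B., Carvalho, M., Anjos, M.F., Sugishita, N.: Unboundedness in bilevel optimization. Preprint

[3] Sugishita, N., Carvalho, M.: Decision problems in multilevel linear programming. arXiv:2605.04929 (2026)

[4] Buchheim, C., Duer, L.T.: Parameterized complexity of bilevel linear optimization. arXiv:2612.28938 (2026)

[5] Buchheim, C.: Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. arXiv:2307.06639 (2023)

[6] Basu, S., Pollack, R., Roy, M.-F.: On the combinatorial and algebraic complexity of quantifier elimination. Journal of the ACM **43**(6), 1002–1045 (1996)

[7] Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)

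[8] Fischer, M.J., Rabin, M.O.: Super-exponential complexity of Presburger arithmetic. In: Complexity of Computation, SIAM-AMS Proceedings, vol. 7, pp. 27–41 (1974)

[9] Fürer, M.: The complexity of Presburger arithmetic with bounded quantifier alternation depth. Theoretical Computer Science **18**, 105–111 (1982)

[10] Brown, C.W., Davenport, J.H.: The complexity of quantifier elimination and cylindrical algebraic decomposition. In: Proceedings of ISSAC, pp. 54–60 (2007)

[11] Fortnow, L., Lipton, R., van Melkebeek, D., Viglas, A.: Time-space lower bounds for satisfiability. Journal of the ACM **52**(6), 835–865 (2005)

[12] Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)

[13] Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)

[14] Audet, C., Hansen, P., Jaumard, B., Savard, G.: Links between linear bilevel and mixed 0–1 programming problems. Journal of Optimization Theory and Applications **93**, 273–300 (1997)

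[15] Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Mathematics of Operations Research **47**(1), 720–749 (2022)
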